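# A cubic law for the number of iterations of the Big Triangle Small Triangle method

Claude

*Autonomous unpublished manuscript*

**Abstract** In the form given by Drezner (2007), the "Big Triangle Small Triangle" (BTST) method always splits the triangle whose center of gravity has the best objective value. We determine how many iterations this rule needs for an accuracy $\epsilon$. The objective is a weighted sum of smooth, strictly monotone functions of the distances to non-collinear demand points. It is assumed to be smooth wherever it is at least as good as the initial incumbent, and the bounds are of second order. For almost all weights the number of iterations is $(\kappa+o(1))\log_4^3(1/\epsilon)$. The constant $\kappa$ does not depend on the bounds, and even exact bounds leave it unchanged. It is positive whenever the optimum is interior, unless the initial triangle containing the optimum is equilateral in the metric of the Hessian. Selection by the best bound needs only $O(\log(1/\epsilon))$ iterations at such an optimum. For cubes in dimension $d\ge2$, the best value rule needs order $\log^{d+1}(1/\epsilon)$ iterations on almost every concave quadratic with an interior maximizer.

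**Keywords** Planar location · Global optimization · Big triangle small triangle · Node selection · Cluster problem

## 1 Introduction

Hansen et al. (1981) brought geometric branch and bound to planar location with the "Big Square Small Square" method. Drezner and Suzuki (2004) worked with triangles, and Schöbel and Scholz (2010a) with cubes. Drezner (2007) equipped BTST with second order bounds for sums of functions of the distances to the demand points. Blanquero and Carrizosa (2009) sharpened these bounds.

The theory of such methods is largely a theory of bounds. Schöbel and Scholz (2010b) related the rate of convergence of a bound to the worst case number of iterations. Du and Kearfott (1994), Wechsung et al. (2014) and Kannan and Barton (2017) counted the cells that survive near an optimum when the incumbent is optimal or nearly so. With second order bounds and a nondegenerate optimum, boundedly many cells of each size survive. This suggests that an accuracy $\epsilon$ costs $O(\log(1/\epsilon))$ iterations.

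Phase 3 of the algorithm in Drezner (2007), however, selects the triangle with the best *value at its center of gravity*, and not the one with the best bound. We ask how many iterations that algorithm takes as $\epsilon\to0$, and how many of them better bounds could save.

Let $L=\log_4(1/\epsilon)$. Under the smoothness assumptions of Theorem 1, and for almost all weights, the number of iterations is $(\kappa+o(1))L^3$, with the same $\kappa$ for all second order bounds. The three factors $L$ arise as follows.

1. At a positive fraction of the depths, the rule prefers a triangle that misses the optimum. It optimizes over that triangle to full accuracy, which leads it to a point on a side.
2. While locating that point, it prefers the wrong half of the side at a positive fraction of the depths.
3. Each of these errors sends it towards a vertex for about $L$ iterations.

Each detour improves the incumbent by more than $\epsilon$, so no valid bound can prevent it. For cubes in dimension $d$ the exponent becomes $d+1$ (Theorem 2).

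Selection rules were compared for discrete problems by Ibaraki (1976), and for interval methods by Csendes (2001). Our description of the order of the splits (Lemma 2) adapts the high-water mark analysis of greedy best-first search by Wilt and Ruml (2014) and Heusner et al. (2017). Anikin et al. (2026) show that a greedy choice of sub-box, made without backtracking, can lose the optimum of a quadratic. We know of no earlier asymptotic count of the iterations that the best value rule spends on recovering from such errors.

Section 2 states the method and the assumptions, and Sect. 3 describes the order of the splits. The cubic law is proved in Sect. 4, and cubes are treated in Sect. 5. Section 6 gives examples and a remedy, and Sect. 7 concludes.

## 2 The method and the instances

### 2.1 Notation

We maximize a function $F$ over a region $\Omega$ formed by finitely many initial triangles with disjoint interiors. Joining the midpoints of the sides splits a triangle into three *corner* children and one *central* child. The central child has the same center of gravity as its parent. A "triangle" always means an initial triangle or one of its descendants, whether or not the algorithm creates it. Initial triangles have *depth* 0.

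| Symbol | Meaning |
|---|---|
| $f(T)$ | The value of $F$ at the center of gravity of $T$ (Drezner's LB) |
| $M(T)$ | The maximum of $F$ on $T$ |
| $\mathrm{UB}(T)$ | The upper bound in use, $\mathrm{UB}(T)\ge M(T)$ |
| $I$ | The incumbent, that is, the largest $f$ among the triangles created so far |
| $I_0$ | The largest $f$ among the initial triangles |
| $N(\epsilon)$ | The number of iterations (splits) |
| $L$ | $\log_4(1/\epsilon)$ |

The algorithm keeps a list, which at first holds the initial triangles. It discards every listed $T$ with $\mathrm{UB}(T)\le I+\epsilon$, replaces the listed triangle with the largest $f$ by its children, and repeats until the list is empty.

Positive constants $c,C$ may depend on the instance and the bounds, but not on $\epsilon$ or the depth.

### 2.2 Assumptions

**(A)** $F(X)=\sum_{i=1}^n w_i\phi_i(d_i(X))$, where $d_i$ is the Euclidean distance to demand point $i$. The demand points are not all collinear. Each $\phi_i$ is continuous on $[0,\infty)$ and is $C^3$ with nonzero derivative on $(0,\infty)$.

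Demand point $i$ is *singular* if $\phi_i(d_i(X))$ is not $C^3$ near it.

**(B)** $\mathrm{UB}(T)-M(T)$ tends to 0 uniformly as the depth $k$ of $T$ grows. It is $O(4^{-k})$ on every compact set that contains no singular point.

The exact bound $\mathrm{UB}=M$ satisfies (B). Drezner's bounds are checked in Sect. 6.

Drezner uses the relative test $\mathrm{UB}\le I(1+\epsilon)$. For positive $F$ this is our test applied to $\log F$ with tolerance $\log(1+\epsilon)$. Taking logarithms preserves smoothness, (B), the properties in Lemma 1 and, up to a factor, the Hessian at a critical point. Nothing else is used, so Theorem 1 also covers that test.

### 2.3 Typical weights

Let $x$ lie in an initial triangle $\Delta$ and on no side of any triangle. Write $T_k=T_k(x)$ for the triangle of depth $k$ that contains it. A similarity with linear part $\pm2^k\mathrm{Id}$ maps $T_k$ onto $\Delta$. The image $u_k$ of $x$ is called its *position at depth* $k$.

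**Lemma 1** *Under (A), almost every $w\in\mathbb R^n$ has the following properties.*

* **(T1)** *Triangles with disjoint interiors have different values of $f$. On the union of any two triangles, $F$ has a unique maximizer.*
* **(T2)** *Away from singular points, all critical points of $F$ in $\Omega$ are nondegenerate, and so are those of its restriction to any side.*
* **(T3)** *Each such critical point of $F$ lies on no side, and its positions $u_k$ are equidistributed in $\Delta$.*
* **(T4)** *Let such a critical point $x$ be a local maximizer. Fix $C,\eta>0$ and an interval $A\subset[0,1]$. Consider a side of depth $k$ within $C2^{-k}$ of $x$ that contains the maximizer $z$ of $F$ on its line near $x$. Let $\tau\in[0,1]$ be the relative position of $z$ on the side. If $k$ is large, then for all $m\ge\eta k$ the proportion of $i<m$ with $2^i\tau \bmod 1\in A$ is within $\eta$ of $|A|$.*

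*Proof* By (A), the map $\Phi=(\phi_i\circ d_i)_{i\le n}$ is injective, and it is an immersion away from singular points. An equality $f(S)=f(T)$ therefore confines $w$ to a hyperplane. The maximum of $F=w\cdot\Phi$ on a compact set is a convex function of $w$. Where this function is differentiable, all maximizers have the same image under $\Phi$. This gives (T1).

The derivative of $\nabla F$ with respect to $w$ has rank two, so (T2) follows from the parametric form of Sard's theorem. A nondegenerate critical point is locally a $C^1$ function $x(w)$ of rank two. For a uniformly distributed point of $\Delta$, the successive choices of a child are independent and uniform. The ergodic theorem then gives (T3).

For (T4) we work near a fixed $w_0$. By Fubini's theorem we may restrict $w$ to a two dimensional plane on which $x(w)$ is a local diffeomorphism. For a line $\ell$ near $x(w_0)$ and parallel to a side, let $z_\ell(w)$ be the local maximizer of $F$ on $\ell$. If $\ell$ passes through $x(w)$, implicit differentiation shows that $Dz_\ell$ is the projection of $Dx$ onto $\ell$, orthogonal with respect to the Hessian. Hence the map
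$$w\mapsto(\text{signed distance of }x(w)\text{ from }\ell,\ z_\ell(w))$$
is injective near $w_0$ with Jacobian bounded away from zero, uniformly in $\ell$.

By Hoeffding's inequality for binary digits, the values of $\tau$ that violate (T4) have measure $O(e^{-ck})$. Each of the $O(4^k)$ sides of depth $k$ thus excludes a set of weights of measure $O(4^{-k}e^{-ck})$. The Borel–Cantelli lemma, applied for rational $C$, $\eta$ and $A$, completes the proof. □

In Sects. 3 and 4 we assume (A), (B) and (T1)–(T4).

## 3 The order of the splits

### 3.1 A substitute for the incumbent

Let $S$ and $T$ have disjoint interiors. The *branch* of $S$ consists of $S$ and those of its ancestors that do not contain $T$. The branch of $T$ is defined symmetrically. Write $S\prec T$ if the least $f$ on the branch of $S$ exceeds the least $f$ on the branch of $T$. Define
$$\iota(T)=\sup\{f(S): S=T\text{ or }S\prec T\}.$$
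This number depends neither on $\epsilon$ nor on the bounds.

It does not decrease from $T$ to a child $T'$. Indeed, $S\prec T$ implies $S\prec T'$. Moreover, if $f(T)>f(T')$, then the central child of $T$ has value $f(T)$ and precedes $T'$.

**Lemma 2**

1. *$T$ is not split if $\mathrm{UB}(T)\le\iota(T)$ or $\mathrm{UB}(T)\le f(T)+\epsilon$.*
2. *$T$ is split if $M(T)>\iota(T)+\epsilon$.*

*Proof* Suppose that $T$ is split, and let $S\prec T$. When the member of the branch of $T$ with the least $f$ was selected, no member of the branch of $S$ was in the list. So either $S$ had been created, or an ancestor of $S$ had been discarded. In both cases $f(S)\le I+\epsilon$. Also $f(T)\le I$, and part 1 follows.

For part 2, suppose that $T$ has not yet been split and that neither $T$ nor an ancestor has been discarded. Let $S$ be a created triangle with $f(S)>f(T)$. If $S$ contains $T$, then $f(S)\le\iota(T)$ by monotonicity. Otherwise every proper ancestor of $S$ on its branch was selected while a member of the branch of $T$ was listed, so $S\prec T$. Hence $I\le\iota(T)$, and no triangle containing $T$ can be discarded at this moment. □

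**Lemma 3** *Let $m_0>f(T)$. Let $r$ exceed the depth of $T$, and suppose that $F$ varies by less than $m_0-f(T)$ on each triangle of depth $r$. Then*
$$\max\{m_0,\iota(T)\}=\max\bigl(\{m_0\}\cup\{M(S):S\prec T,\ S\text{ of depth }r\}\bigr).$$

*Proof* If $S\prec T$ has depth $r$ and $M(S)>m_0$, then all its descendants have $f>f(T)$. They all precede $T$, so $\iota(T)\ge M(S)$. Conversely, let $S\prec T$ with $f(S)>m_0$. Its ancestor of depth $r$, or its iterated central child of depth $r$, also precedes $T$ and has $M\ge f(S)$. □

### 3.2 Steep triangles

We work in a compact set without singular points and fix a large constant $K$. Let $T$ have depth $k$, put $h=2^{-k}$, and let $e$ range over the three side vectors of its initial triangle.

A direction $e$ is *slow* in $T$ if $|\nabla F\cdot e|\le Kh$ somewhere in $T$. The triangle is *flat* if, at some point of it, $|\nabla F\cdot e|\le K^2h$ for all three $e$. Otherwise it is *steep*. A steep triangle has at most one slow direction, and its children are steep. The derivative in a direction that is not slow has constant sign on $T$, and that direction is not slow in any descendant.

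Let $T$ be steep. Let $\ell_1\ge\ell_2\ge\ell_3$ be the values at its vertices $v_1,v_2,v_3$ of the linearization of $F$ at the center of gravity. Then $\ell_1-\ell_3>K^2h^2$. There are two cases.

* If $v_1v_2$ is not slow, $T$ is of *vertex type* with *top vertex* $v_1$, and $\ell_1-\ell_2>Kh^2$. Its only *admissible* child is the corner child at $v_1$.
* If $v_1v_2$ is slow, $T$ is of *edge type* with *top side* $v_1v_2$, and $\ell_1-\ell_2\le(K+C)h^2$. All its children are admissible except the one at $v_3$.

A descendant is admissible if it is reached through admissible children.

**Lemma 4** *Let $T$ be steep.*

1. *$M(T)$ is attained at the top vertex or on the top side. An admissible child $S$ has $f(S)\ge f(T)$, strictly unless $S$ is central. The other children are never split.*
2. *If $T$ is of vertex type, so is its admissible child, with the same top vertex. If $T$ is of edge type, its central child is of vertex type, with top vertex the midpoint of the top side. Each of its other admissible children either is of edge type, with half of that side as top side, or is of vertex type with top vertex on that side.*
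3. *Once $T$ is split, all splits inside $T$ come before any further split outside $T$.*
4. *If a sibling $S$ of $T$ has $f(S)<f(T)$, then $\iota(S)\ge M(T)$.*

*Proof* The location of the maximum and part 2 follow from the constant signs of the derivatives that are not slow.

On $T$, the function $F$ differs from its linearization by $O(h^2)$, and $\mathrm{UB}-M=O(h^2)$, with constants independent of $K$. Let $\bar\ell$ be the mean of the $\ell_i$. The linearization equals $(\ell_i+\bar\ell)/2$ at the center of gravity of the child at $v_i$. We have $\ell_1-\bar\ell\ge K^2h^2/3$, and in the edge type also $\ell_2-\bar\ell\ge K^2h^2/7$. So $F$ increases along the segment from the center of gravity to $v_1$, and in the edge type also along the segment to $v_2$. This proves the statement on $f$.

An inadmissible child $S$ has a smaller $f$ than the child at $v_1$. Hence all corner descendants at $v_1$ precede $S$, and $\iota(S)\ge F(v_1)$. On $S$ the linearization is at most $\ell_1-Kh^2/2$, so $\mathrm{UB}(S)\le F(v_1)$. By Lemma 2, $S$ is not split.

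All admissible descendants of $T$ have $f\ge f(T)$, which gives part 3. A nested sequence of them converges to a maximizer of $F$ on $T$, which gives part 4. □

The admissible descendants of a triangle of vertex type form a *chain*, a single nested sequence converging to its top vertex.

**Lemma 5** *No triangle deeper than $2L+C$ is split, and no flat triangle deeper than $L+C$. A triangle of vertex type contains $O(L)$ splits. A triangle of edge type has $O(1)$ admissible descendants of edge type at each depth, and contains $O(L^2)$ splits. The constants are uniform where the second derivative along the top side is bounded away from zero.*

*Proof* We have $\mathrm{UB}(T)-f(T)\le C(h\max_T|\nabla F|+h^2)$, so Lemma 2 gives the bounds on the depth. An admissible descendant of edge type and depth $j$ has its top side on the original top side, at a place where the tangential derivative is $O(2^{-j})$. By (T2) there are $O(1)$ such descendants. Each starts at most three chains. □

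## 4 The number of iterations

### 4.1 The maximizers that are reached

Let $x$ be a nonsingular critical point in $\Omega$. We call $x$ *reached* if it is a local maximizer and $\iota(T_k(x))<F(x)$ for all large $k$. This property does not depend on the bounds.

**Lemma 6** *If $x$ is not reached, then some $T_k(x)$ is never split, for any $\epsilon$. A global maximizer that is a nonsingular critical point is reached.*

*Proof* If $x$ is not a local maximizer, its Hessian has a positive eigenvalue. By (T3), $f(T_k)>F(x)$ for some $k$.

If $x$ is a local maximizer, then $f(T_k)<F(x)=M(T_k)$ for large $k$. An equality $\iota(T_k)=F(x)$ would give, by Lemma 3, a triangle $S\prec T_k$ with $M(S)=F(x)$. This contradicts (T1). In particular a global maximizer is reached.

So if $x$ is not reached, then $\iota(T_k)>F(x)$ for some $k$. Since $\iota(T_k)$ is nondecreasing and $\mathrm{UB}(T_k)\to F(x)$, Lemma 2 applies. □

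For the rest of Sects. 4.1–4.3, fix a reached maximizer $x$. Choose affine coordinates in which
$$F(X)=F(x)-|X-x|^2+O(|X-x|^3).$$
Let $\Delta$ be the initial triangle containing $x$, with lengths measured in these coordinates. If $e$ is a side of $\Delta$ and $e',e''$ are the other two, put
$$\beta_e=\frac{\bigl|\,|e'|^2-|e''|^2\,\bigr|}{12\,|e|^2}.\tag{1}$$

Choose $k_1$ so that the Hessian is close to $-2\,\mathrm{Id}$ on $T_{k_1}$. Then choose $k_2$ so that $F>f(T_{k_1})$ on $T_{k_2}$. If $Q\subset T_{k_2}$, if $S\prec Q$, and if $S$ lies outside $T_{k_1}$, then $S\prec T_{k_2}$. Hence
$$f(S)\le\iota(T_{k_2})<F(x).\tag{2}$$

A *root* is a steep triangle inside $T_{k_2}$ whose parent is flat. Flat triangles and roots of depth $k$ lie within $C2^{-k}$ of $x$, so there are $O(1)$ of them.

For a root $Q$ of edge type and depth $k$, let $z$ be the maximizer of $F$ near $x$ on the line of its top side. We call $Q$ *active* if $z$ is interior to the top side and $\iota(Q)<M(Q)$. We call $Q$ *$\delta$-regular* if both of the following hold:

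* $z$ is at distance at least $\delta2^{-k}$ from the ends of the top side;
* if $z$ lies on the top side, then $|M(Q)-\iota(Q)|\ge\delta4^{-k}$.

### 4.2 The frequency of active roots

**Lemma 7** *For each side $e$ of $\Delta$ there is a number $p_e$, depending only on $\Delta$ and $K$, with the following property. The number of active roots of depth at most $m$ with top side parallel to $e$ is $(p_e+o(1))m$. Moreover, the upper density of the depths at which some root of edge type is not $\delta$-regular tends to 0 with $\delta$.*

*Proof* Fix $a$. Map $T_{k-a}$ onto $\Delta$ and multiply $F-F(x)$ by $4^{k-a}$. The resulting function differs from $-|X-u|^2$, where $u=u_{k-a}$, by $o(1)$ in the $C^1$ norm as $k\to\infty$.

Suppose that $u$ is at distance at least $C2^{-a}$ from the boundary of $\Delta$. Then every root $Q$ of depth $k$ lies in $T_{k-a}$. By (2), so does every $S\prec Q$ with $f(S)>f(Q)$. Thus $\iota(Q)$ can be computed inside $T_{k-a}$.

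Steepness gives $M(Q)-f(Q)\ge c4^{-k}$. Apply Lemma 3 inside $T_{k-a}$, with $m_0=(M(Q)+f(Q))/2$ and with $r-k$ depending only on $a$. It shows that the active roots of depth $k$ are determined by finitely many comparisons, of four kinds:

* those that define flat triangles and slow directions;
* those between $z$ and the ends of a side;
* those between values of $f$ on triangles with disjoint interiors;
* those between $M(Q)$ and $M(S)$, for $S$ of depth $r$ outside $Q$.

For the function $-|X-u|^2$, each comparison is a tie only for $u$ in a closed null set. For the last kind, the distances from $u$ to $S$ and to the top side can agree on a set of positive measure only if $z$ is the point of $S$ nearest to $u$. For $z$ not a vertex this is impossible, since $S$ would lie across the top side and contain points nearer to $u$.

Off this null set, the outcomes are stable under small changes of $u$ and of the function, and all margins are positive. Let $n_e(u)$ be the number of active roots of depth $a$ and direction $e$ for $-|X-u|^2$. It is bounded independently of $a$. By (T3), the upper and lower densities of active roots of direction $e$ are within $O(2^{-a})$ of the mean of $n_e$ over $\Delta$. Likewise, the upper density of irregular depths is $O(2^{-a})$ once $\delta$ is small. Letting $a\to\infty$ proves both claims, with $p_e$ the limit of these means. □

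**Lemma 8** *If $\beta_e>0$, then $p_e>0$.*

*Proof* We use the function $-|X-u|^2$. In any triangle $P$, take the segment parallel to $e$ that separates a corner child $W$ from the central child $W'$. These two children are symmetric about the midpoint of the segment. Since $|e'|\ne|e''|$, the medians of $W$ from the two ends of the segment have different lengths. So one end $v$ is nearer to the center of gravity of $W$ than to that of $W'$.

Place $u$ inside $W'$, close to $v$ and much closer still to the segment. The nearest point to $u$ outside the interior of $W'$ is then a unique interior point $z$ of the segment, and we may assume that $z$ is not a vertex.

Consider $W$ and its descendants that contain $z$. Each of them either has $v$ as a vertex, or is small and close to $u$. In both cases its value $f$ exceeds $f(W')$. Let $Q$ be the first steep one. It is a root of edge type, and $z$ is interior to its top side.

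No triangle inside $W'$ precedes $Q$. Outside $W'\cup Q$, the supremum of the function is less than its value at $z$. Hence $Q$ is active.

This configuration occurs for a set of positions of $u$ in $P$ of positive measure, with $Q$ at a fixed depth below $P$. The mean of $n_e$ is therefore bounded below for all large $a$. □

### 4.3 The cost of a root

For an active root of depth $k$ put $\gamma=|\nabla F(z)|$, so that $c2^{-k}\le\gamma\le C2^{-k}$. Let $c_e$ be the distance from the center of gravity of $\Delta$ to the line of $e$. We call the root *$\delta$-resonant* if $|\gamma c_e2^{-m}-\epsilon|<\delta\epsilon$ for some integer $m$.

**Lemma 9** *Fix $\eta,\delta>0$. Let $Q$ be a $\delta$-regular root of edge type, with top side parallel to $e$ and depth $k\in[\eta L,(1-\eta)L]$. If $Q$ is not active, it contains $O(L)$ splits. If $Q$ is active and not $\delta$-resonant, it contains*
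$$\tfrac32\beta_e(L-k)^2+o(L^2)$$
*splits. Both estimates are uniform in $Q$.*

*Proof* If $z$ is outside the top side, there is no admissible descendant of edge type beyond depth $k+C$. If $\iota(Q)\ge M(Q)+\delta4^{-k}$, nothing beyond that depth is split. This proves the first claim.

Let $Q$ be active, and write $\beta=\beta_e$. Use orthogonal coordinates $(t,s)$ with origin $z$, with the top side on $s=0$, and with $Q$ in $s\ge0$. On $Q$,
$$\nabla F=(-2t,\,-\gamma-2s)+O\bigl(2^{-k}(|t|+s)\bigr).\tag{3}$$

*Step 1: the preferred child.* Each vertex $v=(t_v,0)$ interior to the top side is the midpoint of a side of a unique triangle $P_v\subset Q$. The depth $j$ of $P_v$ is the *order* of $v$, and this side has length $h_v=|e|2^{-j}$.

The two children of $P_v$ along this side have centers of gravity at the same height and at distance $h_v/2$. Their mean abscissa is $t_v\pm\beta h_v$. To see this, scale the side to $[0,1]$ and let the opposite vertex have abscissa $\alpha$. The mean abscissa is then $\frac12+(2\alpha-1)/12$, and $|2\alpha-1|=12\beta$ by (1). Orient the $t$ axis so that the sign is $+$. By (3),
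$$f(\text{left child})-f(\text{right child})=h_v(t_v+\beta h_v)+O\bigl(2^{-k}h_v(|t_v|+h_v)\bigr).\tag{4}$$
We call $v$ *misleading* if $-\beta h_v<t_v<0$. Up to the error term in (4), this means that the child farther from $z$ is preferred.

By Lemma 5, all but $O(L)$ of the splits in $Q$ belong to chains. Every chain converges to a vertex $v$ on the top side, and the two ends of that side account for $O(L)$ splits. If $v$ has order $j$, then $P_v$ is of edge type, so $|t_v|\le C2^{-j}$. Thus $O(1)$ vertices of each order carry chains. Each carries at most two, one inside the central child of $P_v$ and one inside the child farther from $z$.

Fix a small $\zeta>0$ and let $J=\lceil(1+\zeta)L\rceil$. We call $v$ *clear* if its order lies in $[k+\zeta L,\,L-\zeta L]$ and $t_v/h_v$ differs by at least $\zeta$ from both $0$ and $-\beta$. By (T4), only $O(\zeta L)$ vertices of order less than $J$ carry chains without being clear. They contribute $O(\zeta L^2)$ splits. In Steps 2 and 3, constants may depend on $\zeta$.

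*Step 2: short chains.* Let $v$ be clear, of order $j$, and let $P_v$ be of edge type. The child of $P_v$ nearer to $z$ has $M\ge F(v)+c4^{-j}$. Its value $f$ exceeds that of the central child. If $v$ is not misleading, then by (4) it also exceeds that of the farther child. By Lemmas 4(4) and 2, the chains to $v$ in these less preferred children contain $O(1)$ splits.

*Step 3: long chains.* Let $v$ be clear and misleading, of order $j$. Let $Q=V_k\supset V_{k+1}\supset\cdots$ be the triangles that contain $v$ and pass through the left child $V_{j+1}$ of $P_v$. Since $K$ is large and $|t_v|<\beta h_v$, the triangles $V_k,\dots,V_j$ are of edge type. For $i>j$, the vertex $v$ is the end of the side of $V_i$ nearer to $z$. So all $V_i$ are admissible, and $f(V_i)$ increases with $i$.

Let $m>j$ and $S\prec V_m$. If $S$ lies outside $Q$, then $S\prec Q$, and
$$f(S)\le F(z)-\delta4^{-k}\le F(v)-c4^{-j}.$$
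Otherwise $S$ lies in a sibling $S_0$ of some $V_i$ with $f(S_0)>f(V_i)$. This sibling must be the other child along the line $s=0$. Let $v'$ be the vertex on that line between $S_0$ and $V_i$.

Suppose that $V_i$ is the left child. Then $i\le j+1$, so $t_{v'}\ge t_v$ and $h_{v'}\ge h_v$. This gives $t_{v'}+\beta h_{v'}\ge ch_{v'}$, and (4) contradicts $f(S_0)>f(V_i)$.

So $S_0$ is the left child, $t_{v'}<t_v\le-\zeta h_v$, and $M(S_0)=F(v')$. If $i\le j$, then $t_v-t_{v'}\ge h_v/2$. If $i>j+1$, then $t_v-t_{v'}=h_{v'}/2$, and (4) allows the preference for $S_0$ only when $h_{v'}\ge ch_v$. In both cases $F(v')\le F(v)-c4^{-j}$.

Finally, (3) gives $f(V_m)\le F(v)-c2^{-k-m}$. Altogether,
$$M(V_m)-\iota(V_m)\ge c\min\{4^{-j},\,2^{-k-m}\}.$$
By Lemma 2, $V_m$ is split for all $j<m\le2L-k-\zeta L$. On the other hand $\mathrm{UB}(V_m)-f(V_m)\le C2^{-k-m}$, so $V_m$ is not split for $m>2L-k+C$. Also $V_m$ is of vertex type for $m\ge j+C$. The chain therefore contains $2L-k-j+O(\zeta L)$ splits.

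*Step 4: vertices of order at least $J$.* Their chains lie in the $O(1)$ admissible triangles of edge type and depth $J$. We show that such a triangle $P$ contains $O(L)$ splits.

Since $4^{-J}=o(\epsilon)$, we have $F=F(z)-\gamma s+o(\epsilon)$ on $P$. Every admissible triangle in $P$ touches the line $s=0$, so its values $M$ and $\mathrm{UB}$ are $F(z)+o(\epsilon)$. Among its children, the least height of a center of gravity is $c_e2^{-m}$ for some integer $m$. As $Q$ is not resonant, every split in $P$ is of one of two kinds:

* it raises $I+\epsilon$ above $F(z)+\delta\epsilon/2$, and is then the last split in $P$;
* it creates only triangles with $f+\epsilon<F(z)-\delta\epsilon/2$.

Let $\theta$ be the value of $I+\epsilon$ when $P$ is selected. By Lemma 4(3), until a split of the first kind occurs, an admissible triangle in $P$ is discarded exactly when $\mathrm{UB}\le\theta$. Let $S\subset P$ be split.

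If $M(S)>\theta$, the admissible descendants converging to its maximizer cannot be discarded before a split of the first kind. They have $f\ge f(S)$, so that split occurs inside $S$. The triangles $S$ of this sort are therefore nested, and there are $O(L)$ of them.

If $M(S)\le\theta$ and $S$ has depth $i$, then $\theta-C4^{-i}<M(S)\le\theta$. The maximum $M(S)$ is attained on the line $s=0$, where $F$ is strongly concave. The part of the line on which $\theta-C4^{-i}<F\le\theta$ consists of at most two intervals, of length $O(2^{-i})$. So there are $O(1)$ such triangles at each depth, and $O(L)$ in all.

*Step 5: summation.* Vertices of order $j$ are spaced $|e|2^{-j}$ apart. The number of misleading ones is thus a step function of $2^{j-k}\tau\bmod1$ with mean $\beta$, where $\tau$ is as in (T4). By (T4) and partial summation, the number of splits in $Q$ is
$$\beta\sum_{k\le j\le L}(2L-k-j)+O(\zeta L^2)+o(L^2)=\tfrac32\beta(L-k)^2+O(\zeta L^2)+o(L^2).$$
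The constant in $O(\zeta L^2)$ does not depend on $\zeta$, and $\zeta$ is arbitrary. □

**Lemma 10** *The number of splits inside $T_{k_2}$ is $(\kappa(\Delta)+o(1))L^3$, where*
$$\kappa(\Delta)=\frac12\sum_e p_e\beta_e=\frac1{24}\sum_e p_e\,\frac{\bigl|\,|e'|^2-|e''|^2\,\bigr|}{|e|^2}.\tag{5}$$
*The number $\kappa(\Delta)$ depends only on the similarity class of $\Delta$. It is zero if and only if $\Delta$ is equilateral.*

*Proof* By Lemma 5, flat triangles and roots of vertex type contribute $O(L^2)$ splits. Roots occur only up to depth $L+C$, and each depth contributes $O(L^2)$. So the depths outside $[\eta L,(1-\eta)L]$ contribute $O(\eta L^3)$.

Next consider resonance. The quantity $2^k\gamma$ is, up to $o(1)$, twice the distance from $x$ to the line of the top side, in units of $2^{-k}$. This distance is one of finitely many affine functions of $u_k$, and it lies between two positive constants. Hence $\delta$-resonance at a large depth confines $u_k$ to $O(1)$ strips of width $O(\delta)$. The strips depend on $\epsilon$, but equidistribution is uniform over strips. So only $(O(\delta)+o(1))L$ depths are resonant. By Lemma 7, irregular depths also form a proportion that tends to 0 with $\delta$.

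Apply Lemma 9 at the remaining depths, and sum with the help of Lemma 7. Letting $\delta\to0$ and then $\eta\to0$, the number of splits divided by $L^3$ tends to
$$\sum_e\tfrac32p_e\beta_e\int_0^1(1-y)^2\,dy=\tfrac12\sum_ep_e\beta_e .$$

It remains to remove the dependence on $K$. Take $\Omega=\Delta$, put the demand points at its vertices, and let $\phi_i(d)=-d^2$. Positive weights give the functions $-|X-u|^2$ with $u\in\Delta$, up to a factor and a constant. By what has just been proved, for almost every $u$ the number (5) equals $\lim N(\epsilon)/L^3$ for this function with exact bounds. That limit does not involve $K$, and it is invariant under similarities.

The last claim follows from (1) and Lemma 8. □

### 4.4 The cubic law

For a nondegenerate interior local maximizer $x$, let $\Delta_x$ be the initial triangle containing $x$, with lengths measured by the quadratic form $-\nabla^2F(x)$.

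**Theorem 1** *Assume (A). For almost every weight vector $w$, the following hold for all bounds that satisfy (B).*

1. *Suppose that $F<I_0$ at every singular point, which is automatic if there is none. Then the set $\mathcal R$ of reached maximizers is finite and independent of the bounds, and*
$$N(\epsilon)=\Bigl(\sum_{x\in\mathcal R}\kappa(\Delta_x)+o(1)\Bigr)\log_4^3\frac1\epsilon\qquad(\epsilon\to0).$$
*The set $\mathcal R$ contains the global maximizer if that point is interior to $\Omega$. If $\mathcal R$ is empty, then $N(\epsilon)=O(\log^2(1/\epsilon))$.*
2. *Without that supposition, if the global maximizer $x^*$ is interior and not singular, then $N(\epsilon)\ge(\kappa(\Delta_{x^*})-o(1))\log_4^3(1/\epsilon)$.*

*Here $\kappa(\Delta)>0$ unless $\Delta$ is equilateral.*

*Proof* Part 2 follows from Lemmas 6 and 10.

For part 1, choose $\delta>0$ so that $\Omega'=\{X\in\Omega:F(X)\ge I_0-\delta\}$ contains no singular point. By (B), all split triangles beyond some fixed depth lie in $\Omega'$. By (T2), $\Omega'$ contains finitely many critical points. They include $\mathcal R$, because $\iota\ge I_0$ for every triangle.

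Around each reached point take the triangle $T_{k_2}$ of Lemma 10. Around each other critical point take a triangle that is never split, as in Lemma 6. At a sufficiently large fixed depth, every triangle in $\Omega'$ outside these neighborhoods is steep. There are finitely many of them, and by Lemma 5 they contain $O(L^2)$ splits. Lemma 10 accounts for the rest. □

## 5 Cubes in any dimension

Now let $\Omega=[0,1]^d$. A cube is split into $2^d$ equal children, $f$ is the value at its center, and $0\le\mathrm{UB}-M\le C4^{-k}$ at depth $k$. The algorithm is otherwise the same.

There is no central child, so we include the values $f$ of the ancestors of $T$ in the supremum that defines $\iota(T)$. Lemma 2 then holds with the same proof. Its first part holds even if there are ties.

**Theorem 2**

1. *If $F$ is $C^2$ with negative definite Hessian on $\Omega$, then $N(\epsilon)=O(\log^{d+1}(1/\epsilon))$.*
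2. *Let $d\ge2$ and $F(X)=-(X-x)^TA(X-x)$ with $A$ positive definite. Suppose that $\sum_{l\ne i}\pm A_{il}\neq0$ for every $i$ and every choice of signs. Then for almost every $x\in\Omega$ we have $N(\epsilon)\ge c\log^{d+1}(1/\epsilon)$ for all small $\epsilon$, even with exact bounds.*

*Proof of part 1* Let $Q$ be a cube of side $h$, and let $K$ be large. Suppose that $|\partial_iF|>Kh$ throughout the parent of $Q$, and that the sibling $S$ of $Q$ in direction $i$ lies uphill. Then $f(S)\ge f(Q)+Kh^2$ and $M(S)\ge M(Q)+Kh^2\ge\mathrm{UB}(Q)$.

Let $y$ maximize $F$ on $S$. The optimality conditions give $f(S)\le F(y)-\frac h2\|\nabla F(y)\|_1$. Every descendant of $S$ containing $y$ has $f\ge F(y)-\frac h2\|\nabla F(y)\|_1-Ch^2>f(Q)$. Hence $\iota(Q)\ge M(S)$, and $Q$ is not split.

Now consider a split cube, of depth $m\le2L+C$ and with center $X$. Let $k_i\le m$ be the last depth $k$ at which the cube of depth $k$ containing it has a point with $|\partial_iF|\le K2^{-k}$, or 0 if there is no such depth. Then $|\partial_iF(X)|\le C2^{-k_i}$. By the above, all steps in coordinate $i$ after depth $k_i+1$ go in the same direction.

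Fix $m$, the $k_i$ and these directions, and assume that $k_1\le\dots\le k_d$. Suppose that $X_1,\dots,X_{i-1}$ are known. Since $|\partial_lF(X)|\le C2^{-k_i}$ for all $l\ge i$, strong concavity determines $X_i$ to within $C2^{-k_i}$. This leaves $O(1)$ choices for $X_i$. So each of the $O(L^{d+1})$ tuples $(k_1,\dots,k_d,m)$ accounts for $O(1)$ cubes. □

*Proof of part 2* For almost every $x$ there are no ties. Let $W$ be a cube of depth $k$, and let $y$ maximize $F$ on $W$. We call $(W,y)$ a *$j$-trap* if the following hold, with a constant $c$ that depends only on $A$ and $j$.

* For $i\le j$, the coordinate $y_i$ is an end of its range in $W$ and $|\partial_iF(y)|\ge c2^{-k}$. For $i>j$, it is interior to its range.
* Let $Q\subset W$ be any cube that meets the ball of radius $c2^{-k}$ about $y$. Then $f(S)\le F(y)-c4^{-k}$ for every proper ancestor $S$ of $W$, and for every $S\prec Q$ outside $W$.

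The pair $(\Omega,x)$ is a 0-trap. In a $j$-trap, every $X\in W$ satisfies
$$F(y)-F(X)=\sum_{i\le j}|\partial_iF(y)|\,|X_i-y_i|+(X-y)^TA(X-y).\tag{6}$$

*From a $j$-trap to a $(j+1)$-trap.* Let $k'-k$ be large, put $h=2^{-k'}$, and let $P\subset W$ be the cube of side $2h$ containing $y$. Let $o$ agree with $y$ in the first $j$ coordinates and with the center of $P$ in the others. The children of $P$ at $o$ have centers $o+h\sigma/2$, where $\sigma$ is a sign vector whose first $j$ entries are fixed.

Put $\sigma_i=1$ for $i>j+1$, and let $\sigma'$ differ from $\sigma$ only in entry $j+1$. By the hypothesis on $A$, we can choose $\sigma_{j+1}$ so that $\sigma'^TA\sigma'<\sigma^TA\sigma$. Let $R$ and $W'$ be the children corresponding to $\sigma$ and $\sigma'$.

Fix $0<\delta_1\ll\delta_2\ll1$, depending on $A$. We call $k'$ *good* if
$$\sigma_{j+1}(y_{j+1}-o_{j+1})\in[\delta_1h,2\delta_1h]\quad\text{and}\quad y_i-o_i\in[\delta_2h,2\delta_2h]\ \text{ for } i>j+1 .$$
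For good $k'$, let $y'$ maximize $F$ subject to $y'_i=o_i$ for $i\le j+1$. Then $|y'-y|\le C\delta_1h$ and $F(y)-F(y')\le C\delta_1^2h^2$. The derivative $\partial_{j+1}F(y')$ points out of $W'$ and has size at least $c\delta_1h$. The first $j$ derivatives change by $O(h)$, which is small compared with $2^{-k}$. So $y'$ maximizes $F$ on $W'$, and the first condition holds.

A cube in $W'$ that meets the ball of radius $\delta_2h$ about $y'$ either has $o$ as a vertex, or lies within $C\delta_2h$ of $y$. In both cases (6) shows that its value $f$ exceeds $f(R)$. The same applies to its ancestors in $W'$. Hence no cube inside $R$ precedes it.

All points of $W$ outside $R\cup W'$ are at distance at least $\delta_2h$ from $y$. So are the centers of $P$ and of its ancestors in $W$. By (6), their values are at most $F(y)-c\delta_2^2h^2\le F(y')-c'h^2$. Cubes outside $W$, and ancestors of $W$, are covered by the second condition for $(W,y)$. Thus $(W',y')$ is a $(j+1)$-trap.

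Different good depths give cubes $W'$ with disjoint interiors, because the deeper one lies in the cube $R$ of the shallower one.

*The cost of a $d$-trap.* Let a $d$-trap have depth $k\le L/2$, and let $Q\subset W$ be the cube of depth $m$ at the vertex $y$. By (6) and the second condition, $\iota(Q)\le F(y)-c2^{-k-m}$. So $Q$ is split whenever $k\le m\le2L-k-C$. This gives at least $L-C$ splits.

*The number of $d$-traps.* Put $\lambda=\lfloor L/(4d)\rfloor$, and choose the depth $k_j$ of the $j$-trap in $((2j-1)\lambda,\,2j\lambda]$. It suffices to show that, for almost every $x$ and all large $\lambda$, every $j$-trap so obtained has at least $c\lambda$ good depths in the next range. Goodness is ensured by a fixed pattern of binary digits of $(y_{j+1},\dots,y_d)$. The vectors with fewer than $c\lambda$ good depths therefore form a set $B$ of measure $O(e^{-c\lambda})$.

Fix $k_1,\dots,k_j$ and the coordinates $\alpha_1,\dots,\alpha_j$ of $y$. There are $O(2^{k_1+\dots+k_j})$ choices for the $\alpha_l$. Let $y^{(l)}$ maximize $F$ with its first $l$ coordinates equal to $\alpha_1,\dots,\alpha_l$. The map
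$$x\mapsto\bigl(y^{(0)}_1,\dots,y^{(j-1)}_j,\ y^{(j)}_{j+1},\dots,y^{(j)}_d\bigr)$$
is affine, and its linear part does not depend on $\alpha$. It is invertible, because it is block triangular in the coordinates of $Ax$, with nonsingular diagonal blocks.

The trap requires $|y^{(l-1)}_l-\alpha_l|\le2^{-k_l}$ for $l\le j$. So the points $x$ that produce this trap with $(y_{j+1},\dots,y_d)\in B$ have measure $O(2^{-k_1-\dots-k_j}|B|)$. Summing over $\alpha$ and the depths gives $O(\lambda^de^{-c\lambda})$, and the Borel–Cantelli lemma applies.

We obtain at least $cL^d$ $d$-traps with disjoint interiors, each containing at least $L-C$ splits. □

## 6 Examples and implementation

### 6.1 Drezner's bounds

Suppose that each term of $F$ is written as a difference of two convex functions of the distance that are $C^2$ on $[0,\infty)$, and that no demand point is interior to an initial triangle. On a triangle of diameter $h$, the bound of Drezner (2007) first replaces term $i$ by a linear function of $d_i$ with slope $K^{(i)}$. By his Lemmas 3 and 4, the error is $O(h^2)$.

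It then replaces some distances by their tangent planes at the center of gravity $X_0$. This adds at most $|K^{(i)}|h^2/(2d_i(X_0))$, where $d_i(X_0)\ge ch$. The added error is always $O(h)$, and it is $O(h^2)$ away from demand point $i$. If that point is not singular, then $\phi_i'(0)=0$ and $K^{(i)}=O(d_i(X_0))$, so the error is $O(h^2)$ near it as well. Hence (B) holds.

### 6.2 Huff competitive location

With distance exponent 2, the objective is $\sum_i b_i/(1+h_id_i^2)$, and there is no singular point. If $\Omega$ is the convex hull of the demand points, the maximizer is interior. For almost all buying powers $b_i>0$, part 1 of Theorem 1 applies with $x^*\in\mathcal R$. The number of iterations is therefore of order $\log^3(1/\epsilon)$ whenever $\Delta_{x^*}$ is not equilateral.

Drezner (2007) attributes the large iteration counts for this model to his convexification. A better convexification can reduce only the lower order terms of $N(\epsilon)$.

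### 6.3 Weber and unserviced demand problems

For $\phi(d)=-d$, $e^{-d}$ or $1/(1+d)$, the demand points are singular. Part 2 of Theorem 1 applies when the optimum is interior and is not a demand point. Part 1 applies when the best initial center of gravity is better than every demand point.

### 6.4 A remedy

The following standard argument shows that the two extra factors $L$ come from the selection rule alone.

**Proposition 1** *Assume (A) and (B), and let the global maximizer $x^*$ be unique, interior, nonsingular and nondegenerate. If the triangle with the largest $\mathrm{UB}$ is selected, then $N(\epsilon)=O(\log(1/\epsilon))$. The same holds for any selection rule if the incumbent is initialized with $F(x^*)$.*

*Proof* In both cases a split triangle has $\mathrm{UB}\ge F(x^*)$. By (B), a split triangle of large depth $k$ lies within $C2^{-k}$ of $x^*$. There are $O(1)$ such triangles at each depth, and none deeper than $L+C$ is split. □

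## 7 Conclusions

For almost all weights, and under the smoothness assumptions of Theorem 1, BTST with the best value rule takes $(\kappa+o(1))\log_4^3(1/\epsilon)$ iterations. The constant is determined by the shapes, in the metric of the Hessian, of the initial triangles around the local maximizers that the search reaches. Better bounds do not change it, while selection by the best bound removes the cubic term.

These results are asymptotic, and we report no computations. For $\epsilon=10^{-10}$ we have $L\approx17$, so lower order terms, which do depend on the bounds, may dominate in practice. We have no closed form for the frequencies $p_e$ in (5). The contribution of a singular demand point whose value is at least $I_0$ also remains open.
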